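\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ccB}{\mathscr{B}}
\newcommand{\ccC}{\mathscr{C}}
\newcommand{\ccD}{\mathscr{D}}
\newcommand{\ccE}{\mathscr{E}}
\newcommand{\ccM}{\mathscr{M}}
\newcommand{\ccV}{\mathscr{V}}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\tm}{\widetilde{m}}
\newcommand{\hh}{\widetilde{h}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lim}{Lim}

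\title{What does it take to compute the minority risk\\ of a random feature model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maity, Roy, Xue, Yurochkin and Sun found the limiting minority group risk of
ridgeless random feature regression trained on two groups. Their proof relies on
the random matrix analysis of Mei and Montanari. We give a short proof of the
whole theorem that uses no result from either paper. Treating the test point as
an extra sample expresses the risk through two resolvent traces, and exchanging
samples with neurons determines those traces from one scalar equation. The only
outside inputs are four textbook facts about the uniform distribution on a
sphere.
\end{abstract}

\section{Introduction}

Models with more parameters than training samples often predict well on average.
Random feature regression \cite{RR} is one of the few nonlinear models in which
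this can be verified by an exact calculation \cite{MM}. A small average error,
however, says little about a group that supplies only a small share of the
training data.

Maity et al.\ \cite{MRXYS} study this question when the majority and the minority
have different linear regression functions. Their main theorem splits the
minority risk into four terms and gives the limit of each. Two of the limits are
quoted from Mei and Montanari \cite{MM}. The other two are obtained from
intermediate results of \cite{MM}, namely Propositions 8.2 and 8.5 and Lemmas
9.3, 9.4 and 12.1. The analysis behind these results takes more than forty pages.
It writes the risk through derivatives of the log-determinant of a five-parameter
block matrix, finds the limiting Stieltjes transform of that matrix, integrates
it, and differentiates the result in the parameters.

This paper shows that \emph{one leave-one-out step and one symmetry can replace
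that analysis}. The proof has three parts:
\begin{enumerate}
\item averaging over rotations and group labels reduces the four terms to three
one-group quantities: a bias, a variance and an overlap;
\item adding the test point to the sample relates these quantities to resolvent
traces, and requires concentration of just one resolvent entry;
\item the overlap is unchanged when samples and neurons trade places, which
closes the equations.
\end{enumerate}
We keep the assumptions of \cite{MRXYS}. In particular, the activation may be
uncentered, may have kinks, and may grow exponentially.

\section{Problem setup}

\subsection{Data generating process}

The training set consists of covariates $x_i\in\R^d$, group labels
$g_i\in\{0,1\}$ and responses
\[
y_i=\beta_0^\top x_i+g_i\,\delta^\top x_i+\varepsilon_i,\qquad i=1,\dots,n.
\]
Thus the minority ($g_i=0$) has coefficient vector $\beta_0$, and the majority
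has $\beta_1=\beta_0+\delta$. The errors are i.i.d.\ with mean zero and variance
$\tau^2>0$. Covariates, labels and errors are independent of one another. With
$n_1=\sum_i g_i$, we ask only that $n_1/n\to\pi$ in probability. This covers both
Bernoulli labels and prescribed group sizes.

\subsection{Random feature models}

Given weights $\theta_1,\dots,\theta_N\in\R^d$ drawn independently of the data,
the model is
\[
f(x,a,\Theta)=\sum_{j=1}^N a_j\,\sigma(\theta_j^\top x/\sqrt d).
\]
Let $X$ and $\Theta$ have rows $x_i^\top$ and $\theta_j^\top$, and put
$X_1=\diag(g)X$. The normalized features of the training set and of an
independent test point $x$ are $Z\in\R^{n\times N}$ and $z\in\R^N$, where
\[
Z_{ij}=d^{-1/2}\sigma(\theta_j^\top x_i/\sqrt d),\qquad
z_j=d^{-1/2}\sigma(\theta_j^\top x/\sqrt d).
\]
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $\E_x$ for expectation over the test point alone.

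\subsection{Training of the random feature model}

For $\lambda>0$, let $\hat a_\lambda$ minimize
$\sum_i\{y_i-f(x_i,a,\Theta)\}^2+\lambda d\|a\|^2$. Let $\hat a_0$ be the least
squares solution of minimum norm. In both cases the prediction is a weighted sum
of the responses:
\begin{equation}\label{eq:ell}
f(x,\hat a_\lambda,\Theta)=\ell^\top y,\qquad
\ell=\ell(\lambda)=Z(Z^\top Z+\lambda I_N)^\dagger z .
\end{equation}
The vector $\ell$ does not involve the labels or the responses.

\section{Random feature regression model}

We study the minority risk
$R_0(\hat a_\lambda)=\E_x[\{f(x,\hat a_\lambda,\Theta)-\beta_0^\top x\}^2]$ as
$d\to\infty$ with $N/d\to\psi_1\in(0,\infty)$ and $n/d\to\psi_2\in(0,\infty)$.
The following assumptions hold throughout.

\begin{assumption}\label{as:par}
The quantities $F_\beta=\|\beta_0\|$, $F_\delta=\|\delta\|$ and
$F_{\beta,\delta}=\beta_0^\top\delta$ do not depend on $d$.
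\end{assumption}

\begin{assumption}\label{as:sphere}
The vectors $x$, $x_i$ and $\theta_j$ are independent and uniform on the sphere
of radius $\sqrt d$ in $\R^d$.
\end{assumption}

\begin{assumption}\label{as:act}
The function $\sigma$ has a weak derivative $\sigma'$, and
$|\sigma(u)|,|\sigma'(u)|\le c_0e^{c_1|u|}$ for some constants $c_0,c_1$. For
$\zeta\sim N(0,1)$ put
\[
\mu_0=\E\sigma(\zeta),\qquad \mu_1=\E[\zeta\sigma(\zeta)],\qquad
\mu_\star^2=\E[\sigma(\zeta)^2]-\mu_0^2-\mu_1^2 .
\]
We assume $\mu_1,\mu_\star\ne0$ and set $\xi=\mu_1/\mu_\star$.
\end{assumption}

The four terms considered in \cite{MRXYS} are\footnote{The factor $1/d$ in
$\ccC_{\beta,\delta}$ is missing from the displayed definition in \cite{MRXYS}.
It arises in the proof there, and the risk decomposition requires it.}
\begin{align*}
\ccB_\beta&=\tfrac1d\,\E_x\|X^\top\ell-x\|^2, &
\ccV(\tau)&=\tau^2\,\E_x\|\ell\|^2,\\
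\ccB_\delta&=\tfrac1d\,\E_x\|X_1^\top\ell\|^2, &
\ccC_{\beta,\delta}&=\tfrac2d\,\E_x\langle X^\top\ell-x,\,X_1^\top\ell\rangle .
\end{align*}
We express their means through the one-group bias, variance and \emph{overlap},
\[
B_d=\E\ccB_\beta,\qquad V_d=\E\|\ell\|^2,\qquad
q_d=\tfrac1d\,\E\langle x,X^\top\ell\rangle .
\]

\begin{lemma}[Reduction to one group]\label{lem:reduce}
Let $\lambda>0$, $p_1=\E[n_1]/n$ and $p_2=\E[n_1(n_1-1)]/\{n(n-1)\}$. Then
\begin{gather}
\E R_0(\hat a_\lambda)=F_\beta^2\,\E\ccB_\beta+F_\delta^2\,\E\ccB_\delta
+F_{\beta,\delta}\,\E\ccC_{\beta,\delta}+\E\ccV(\tau),\label{eq:decomp}\\
\E\ccB_\delta=(p_1-p_2)V_d+p_2(B_d-1+2q_d),\qquad
\E\ccC_{\beta,\delta}=2p_1(B_d-1+q_d).\label{eq:reduce}
\end{gather}
\end{lemma}

The limits of $B_d$, $V_d$ and $q_d$ are rational functions of one parameter
$w>0$. Put
\begin{equation}\label{eq:param}
q=\frac{\xi^2w}{1+\xi^2w},\qquad b_k=\psi_k-w-q\quad(k=1,2),\qquad
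\ccD=b_1b_2+(b_1+b_2)(w+q-q^2).
\end{equation}

\begin{lemma}[One-group limits]\label{lem:one}
For each $\lambda>0$, exactly one $w>0$ satisfies
\begin{equation}\label{eq:fixed}
\lambda w=\mu_\star^2\,b_1b_2,\qquad b_1>0,\quad b_2>0 .
\end{equation}
For this $w$, as $d\to\infty$,
\begin{equation}\label{eq:one}
q_d\to q,\qquad
1+V_d\to\frac{\psi_2(\psi_1-q^2)}{\ccD},\qquad
B_d\to\frac{\psi_2(1-q)\{\psi_1(1-q)+wq\}}{\ccD}.
\end{equation}
\end{lemma}

To state the theorem in its original form we need the constants of
\cite{MM,MRXYS}.

\begin{definition}\label{def:const}
Let $\psi=\min\{\psi_1,\psi_2\}$ and
\begin{align*}
\chi&=-\frac{[(\psi\xi^2-\xi^2-1)^2+4\xi^2\psi]^{1/2}+(\psi\xi^2-\xi^2-1)}{2\xi^2},\\
\ccE_0^\star&=-\chi^5\xi^6+3\chi^4\xi^4+(\psi_1\psi_2-\psi_1-\psi_2+1)\chi^3\xi^6
-2\chi^3\xi^4-3\chi^3\xi^2\\
&\quad+(\psi_1+\psi_2-3\psi_1\psi_2+1)\chi^2\xi^4+2\chi^2\xi^2+\chi^2
+3\psi_1\psi_2\chi\xi^2-\psi_1\psi_2,\\
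\ccE_1^\star&=\psi_2\chi^3\xi^4-\psi_2\chi^2\xi^2+\psi_1\psi_2\chi\xi^2-\psi_1\psi_2,\\
\ccE_2^\star&=\chi^5\xi^6-3\chi^4\xi^4+(\psi_1-1)\chi^3\xi^6+2\chi^3\xi^4+3\chi^3\xi^2
-(\psi_1+1)\chi^2\xi^4-2\chi^2\xi^2-\chi^2 .
\end{align*}
Set $\ccB^\star=\ccE_1^\star/\ccE_0^\star$,
$\ccV^\star=\ccE_2^\star/\ccE_0^\star$,
$\Psi_2^\star=\ccB^\star-1+2(\chi+\psi)$, and
\[
\ccM_1^\star=\pi(1-\pi)\ccV^\star+\pi^2\Psi_2^\star,\qquad
\ccM_2^\star=\pi(\ccB^\star-1+\Psi_2^\star).
\]
\end{definition}

We shall see that $\ccE_0^\star=0$ exactly when $\psi_1=\psi_2$. At that
threshold the constants are undefined, and the ridgeless bias and variance are
infinite.

\begin{theorem}[Main theorem of \cite{MRXYS}]\label{thm:main}
Suppose Assumptions \ref{as:par}--\ref{as:act} hold and $\psi_1\ne\psi_2$. Write
$\Lim=\lim_{\lambda\downarrow0}\lim_{d\to\infty}$ for the ridgeless limit. Then
\[
\Lim\E\ccB_\beta=\ccB^\star,\quad \Lim\E\ccV(\tau)=\tau^2\ccV^\star,\quad
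\Lim\E\ccB_\delta=\ccM_1^\star,\quad \Lim\E\ccC_{\beta,\delta}=\ccM_2^\star,
\]
and
\[
\Lim\E R_0(\hat a_\lambda)=F_\beta^2\ccB^\star+F_\delta^2\ccM_1^\star
+F_{\beta,\delta}\ccM_2^\star+\tau^2\ccV^\star .
\]
\end{theorem}

Appendix \ref{app:proof} proves both lemmas and the theorem.

\paragraph{Order of the limits}
The statement in \cite{MRXYS} is written with $\hat a_0$, but its proof
(Appendix B.1 there) takes the limit $\Lim$ above.\footnote{Their penalty is ours
rescaled by $Nn/d^2\to\psi_1\psi_2$. This does not affect $\Lim$: since
$\|\partial_\lambda\ell\|\le\|\ell\|/\lambda$, the four means are locally
Lipschitz in $\lambda>0$, uniformly in $d$.} The same order is used in \cite{MM},
whose Remark 1 leaves the exchange of limits as a conjecture. The next
proposition shows that the statement for $\hat a_0$ is false if read literally,
and becomes true once an event of vanishing probability is discarded. It is
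proved in Appendix \ref{app:interp} and is not used for Theorem \ref{thm:main}.

\begin{proposition}\label{prop:interp}
Take $\lambda=0$.
\begin{enumerate}[label=(\alph*)]
\item For the ReLU activation, $\E\ccV(\tau)=\infty$ for all $d\ge3$ and
$n,N\ge1$.
\item Under the hypotheses of Theorem \ref{thm:main}, there are events
$\Omega_d$, determined by $(X,\Theta)$ and of probability tending to one, such
that its five limits hold with $\Lim\E[\,\cdot\,]$ replaced by
$\lim_{d\to\infty}\E[\,\cdot\;\one_{\Omega_d}]$.
\end{enumerate}
\end{proposition}

\paragraph{Trend in the minority risk}
Fix $\psi_2$ and let $\gamma=\psi_1/\psi_2>1$. The ridgeless overlap
$q_\star=\chi+\psi_2\in(0,1)$ does not depend on $\gamma$, and \eqref{eq:one}
with $b_2=0$ gives
\[
\ccV^\star=\frac1{\gamma-1}+\frac{q_\star^2}{\psi_2-q_\star^2},\qquad
\ccB^\star=\frac{1-q_\star}{\gamma-1}+\frac{\psi_2(1-q_\star)^2}{\psi_2-q_\star^2}.
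\]
The limiting risk can be regrouped as
\[
\|\beta_0+\pi\delta\|^2\,\ccB^\star+\{\tau^2+\pi(1-\pi)F_\delta^2\}\,\ccV^\star
+\pi^2F_\delta^2(2q_\star-1)-2\pi F_{\beta,\delta}(1-q_\star).
\]
It is therefore strictly decreasing in $\gamma>1$, which confirms the trend
plotted in \cite{MRXYS}.

\section{Related work}

\paragraph{Risk of random feature models}
The one-group bias and variance formulas are due to Mei and Montanari \cite{MM}.
Their theorem also covers concentration of the risk and certain nonlinear
targets, which are not needed here. Adlam and Pennington \cite{AP} use Gaussian
equivalents and linear pencils to express the risk through the two traces that we
call $m$ and $h$. They observe that the result equals the generalized
cross-validation score of \cite{GHW}. Their formula is the closest precedent for
our argument, which proves this relation first and evaluates the traces
afterwards. More general features and scalings are treated in
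\cite{LP,SDCL,HLM}, and cross-validation for nonlinear features in \cite{MS,YMS}.

\paragraph{Leave-one-out methods}
Concentration and leave-one-out identities were applied to random features by
Louart, Liao and Couillet \cite{LLC}. Bounding resolvent fluctuations by a
Poincar\'e inequality is standard \cite{PS}. Expanding the feature covariance in
spherical harmonics follows \cite{MM}, although a Frobenius norm estimate is
enough for us. Adding one sample or one feature at a time is the cavity method of
statistical physics, which Rocks and Mehta \cite{RM} applied to this model. What
we add is a rigorous way to close the equations directly for the nonlinear
matrix, through the symmetry of the overlap. We do not know of an earlier proof
along these lines.

\paragraph{Several groups}
Rotation invariance and exchangeability are both used in \cite{MRXYS}, and Lemma
\ref{lem:reduce} is a condensed form of that part of their argument. Pooled data
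are also studied in \cite{SGBS} for linear interpolation and in \cite{MD} for
linear random features.

\section{Summary and discussion}

We derived the limiting minority risk from a block inversion formula, one
variance bound and the second moments of the features. No Gaussian comparison
model or log-determinant is needed. The nonzero mean of the activation produces a
large singular value of $Z$, but this causes little trouble because no estimate
involves $\|Z\|$.

\paragraph{Role of the assumptions}
Lemma \ref{lem:reduce} uses that both groups have the same spherical covariate
law. Lemma \ref{lem:one} uses that the weights have this law too. For anisotropic
covariates or weights the argument does not apply as it stands, and the general
methods of \cite{LP,SDCL} are more suitable.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Section \ref{sec:reduce} removes the groups. Sections
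\ref{sec:moments}--\ref{sec:swap} prove Lemma \ref{lem:one}, and Section
\ref{sec:final} lets $\lambda\downarrow0$. The four facts (S1)--(S4) about the
sphere are stated in Appendix \ref{app:sphere}.

Until Section \ref{sec:final}, $\lambda>0$ is fixed and constants may depend on
it. We write $a_d\simeq a_d'$ if $a_d-a_d'\to0$. We use the locally Lipschitz
version of $\sigma$, which almost surely gives the same features. Put
\[
G=(ZZ^\top+\lambda I_n)^{-1},\qquad \tG=(Z^\top Z+\lambda I_N)^{-1}.
\]
The singular value decomposition gives
\begin{equation}\label{eq:norms}
GZ=Z\tG,\qquad \|G\|,\|\tG\|\le\lambda^{-1},\qquad
\|GZ\|\le\lambda^{-1/2},\qquad \|Z\tG Z^\top\|\le1 .
\end{equation}
By (S1), (S2) and Assumption \ref{as:act}, every moment of $\|X\|/\sqrt d$,
$\|\Theta\|/\sqrt d$ and $\|z\|$ is bounded uniformly in $d$. The same holds for
$\|\ell\|\le\lambda^{-1/2}\|z\|$.

\subsection{Proof of Lemma \ref{lem:reduce}}\label{sec:reduce}

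By \eqref{eq:ell}, the prediction error is
\[
\beta_0^\top(X^\top\ell-x)+\delta^\top X_1^\top\ell+\ell^\top\varepsilon .
\]
The last summand is orthogonal in $L^2$ to the others and has second moment
$\tau^2V_d$. Applying one orthogonal matrix to $x$ and to all $x_i$ and
$\theta_j$ preserves their joint law and leaves $\ell$ unchanged. Hence, for
$U,U'\in\{X^\top\ell-x,\ X_1^\top\ell\}$, the matrix $\E[U'U^\top]$ commutes with
all orthogonal matrices, and so equals $d^{-1}\E\langle U,U'\rangle I_d$.
Expanding the square gives \eqref{eq:decomp}.

The training covariates are exchangeable, so shuffling $g$ by an independent
uniform permutation changes none of the means. After the shuffle, $\E g_i=p_1$
and $\E g_ig_j=p_2$ for $i\ne j$. Since $X_1^\top\ell=\sum_ig_i\ell_ix_i$ and
$\|x_i\|^2=d$, averaging over $g$ gives
\[
\E_g[X_1^\top\ell]=p_1X^\top\ell,\qquad
\E_g\|X_1^\top\ell\|^2=p_2\|X^\top\ell\|^2+(p_1-p_2)\,d\,\|\ell\|^2 .
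\]
Together with $d^{-1}\E\|X^\top\ell\|^2=B_d-1+2q_d$, this is \eqref{eq:reduce}.
\qed

\subsection{Second moments of the features}\label{sec:moments}

Let $u$ be one coordinate of $x$. Define $\mu_{0,d},\mu_{1,d},\mu_{\star,d}^2$ as
in Assumption \ref{as:act}, with $u$ in place of $\zeta$. By (S1) they converge
to $\mu_0,\mu_1,\mu_\star^2$. Let $\nu=\E_xz=\mu_{0,d}\one_N/\sqrt d$.

\begin{lemma}\label{lem:moments}
We have
\begin{equation}\label{eq:moments}
\E_x[zx^\top]=\frac{\mu_{1,d}}d\,\Theta,\qquad
\E_x[zz^\top]=\nu\nu^\top+\frac1d\Big(\mu_{1,d}^2\frac{\Theta\Theta^\top}d
+\mu_{\star,d}^2I_N+\Delta\Big),
\end{equation}
where $\Delta$ depends only on $\Theta$ and $\E\|\Delta\|_F^2=O(1)$. Moreover,
$\E[\nu^\top\tG\nu]\to0$.
\end{lemma}

\begin{proof}
Put $\sigma_\perp(u)=\sigma(u)-\mu_{0,d}-\mu_{1,d}u$. Symmetry about the axis
$\theta$ gives
\[
\E_x[\phi(\theta^\top x/\sqrt d)\,x]=\E[u\phi(u)]\,\theta/\sqrt d .
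\]
Taking $\phi=\sigma$ proves the first formula. Taking $\phi=\sigma_\perp$ shows
that the centered function $x\mapsto\sigma_\perp(\theta^\top x/\sqrt d)$ is
orthogonal to all affine functions. This proves the second formula, with
$\Delta_{jj}=0$ and
\[
\Delta_{jk}=\E_x[\sigma_\perp(\theta_j^\top x/\sqrt d)\,
\sigma_\perp(\theta_k^\top x/\sqrt d)],\qquad j\ne k .
\]
Let $T$ be the integral operator with kernel
$\sigma_\perp(\theta^\top x/\sqrt d)$. Its squared Hilbert--Schmidt norm is
$\mu_{\star,d}^2$, and it annihilates affine functions. By (S4), each nonzero
eigenvalue has multiplicity at least $d(d-1)/2$, so $\|T\|^2=O(d^{-2})$. Since
$\Delta_{jk}$ is the kernel of $T^2$ at $(\theta_j,\theta_k)$,
\[
\E\Delta_{jk}^2=\|T^2\|_{\rm HS}^2\le\|T\|^2\,\|T\|_{\rm HS}^2=O(d^{-2}).
\]
Summing over $j\ne k$ bounds $\E\|\Delta\|_F^2$.

Finally, let $\bar z=Z^\top\one_n/n$. Then $\bar z^\top\tG\bar z\le1/n$ by
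\eqref{eq:norms}. Given $\Theta$, the vector $\bar z$ is an average of $n$
independent copies of $z$, so $\E\|\bar z-\nu\|^2\le\E\|z\|^2/n$. Therefore
$\E[\nu^\top\tG\nu]\le2/n+2\E\|z\|^2/(n\lambda)\to0$.
\end{proof}

Since $\ell=GZz$, the first formula in \eqref{eq:moments} turns the overlap into
a trace:
\begin{equation}\label{eq:overlap}
q_d=\frac{\mu_{1,d}}{d^2}\,\E\tr(X^\top GZ\Theta)
=\frac{\mu_{1,d}}{d^2}\,\E\tr(\Theta^\top\tG Z^\top X).
\end{equation}
Exchanging $X$ and $\Theta$ replaces $Z$ by $Z^\top$ and $G$ by $\tG$. By
\eqref{eq:overlap}, \emph{this exchange leaves $q_d$ unchanged}.

\subsection{Adding the test point to the sample}\label{sec:loo}

Append $x_0=x$ to the training covariates as row $0$, and mark the enlarged
matrices by a subscript $+$. Block inversion gives
\begin{equation}\label{eq:block}
G_+=\begin{pmatrix}0&0\\0&G\end{pmatrix}+\frac{vv^\top}s,\qquad
v=\begin{pmatrix}1\\-\ell\end{pmatrix},\qquad s=\lambda+\lambda z^\top\tG z .
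\end{equation}
Note that $G_+e_0=v/s$, $X_+^\top v=x-X^\top\ell$ and $Z_+^\top v=\lambda\tG z$.
The next lemma is the one concentration estimate that we need.

\begin{lemma}\label{lem:conc}
$\Var(1/s)\to0$.
\end{lemma}

\begin{proof}
Let $u_{ij}=\theta_j^\top x_i/\sqrt d$ and $L=\max_{i,j}|\sigma'(u_{ij})|$, with
$0\le i\le n$. Bounding the maximum by a sum gives $\E L^p\le C_pd^2$ for every
$p\ge1$. Taking $p=8$ shows that $\E L^4=O(d)$. The function $1/s=(G_+)_{00}$ is
Lipschitz on the product of spheres. Almost surely, its Euclidean gradients in
$X_+$ and $\Theta$ are $H\Theta/d$ and $H^\top X_+/d$, where
\[
H_{ij}=-2\,(G_+e_0)_i\,(Z_+^\top G_+e_0)_j\,\sigma'(u_{ij}).
\]
By \eqref{eq:norms} applied to $Z_+$, we have $\|H\|_F\le2\lambda^{-3/2}L$. The
Poincar\'e inequality (S3) and Cauchy--Schwarz now give
\[
\Var(1/s)\le\frac C{d^2}\,\E\big[L^2(\|\Theta\|^2+\|X_+\|^2)\big]=O(d^{-1/2}).
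\qedhere
\]
\end{proof}

Define the following functions of $\lambda$, whose derivatives we denote by
primes:
\[
m_d=\frac{\E\tr G}n,\qquad h_d=\frac{\E\tr(X^\top GX)}{nd},\qquad
\tm_d=\frac{\E\tr\tG}N,\qquad \hh_d=\frac{\E\tr(\Theta^\top\tG\Theta)}{Nd}.
\]
For five matrices $A$, we list the mean normalized trace and the corner entry of
the enlarged matrix $A_+$. The middle column uses $G'=-G^2$ and
\eqref{eq:overlap}, and the last uses \eqref{eq:block}.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{ccc}
\toprule
A & \E\tr A/n & (A_+)_{00}\\
\midrule
G & m_d & 1/s\\
G^2 & -m_d' & (1+\|\ell\|^2)/s^2\\
GXX^\top G/d & -h_d' & \|x-X^\top\ell\|^2/(ds^2)\\
XX^\top G/d & h_d & \langle x,\,x-X^\top\ell\rangle/(ds)\\
X\Theta^\top Z^\top G/d & \quad d\,q_d/(n\mu_{1,d})\quad
& \lambda\,x^\top\Theta^\top\tG z/(ds)\\
\bottomrule
\end{array}
\]
In each row,
\[
\E(A_+)_{00}=\frac{\E\tr A_+}{n+1}\simeq\frac{\E\tr A}n .
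\]
The equality is exchangeability of $x_0,\dots,x_n$. For the approximation,
replace $G_+$ by $\diag(0,G)$ in $A_+$. The resulting matrix has trace $\tr A$,
and by \eqref{eq:block} it differs from $A_+$ by a matrix of rank at most two.
Both matrices have norm at most $C(1+\|X_+\|^2/d+\|\Theta\|^2/d)$ by
\eqref{eq:norms}. Hence $\E|\tr A_+-\tr A|=O(1)$ and $\E|\tr A|=O(n)$.

The first row and Lemma \ref{lem:conc} show that $1/s-m_d\to0$ in $L^2$. Since
$1/s$ and $m_d$ lie in $[0,1/\lambda]$, also $1/s^2-m_d^2\to0$ in $L^2$. The
factors multiplying $1/s$ and $1/s^2$ in the last column are bounded in $L^2$. By
Cauchy--Schwarz, we may thus replace $1/s$ by $m_d$ when taking expectations. The
other four rows become
\begin{gather}
-m_d'\simeq m_d^2(1+V_d),\qquad -h_d'\simeq m_d^2B_d,\label{eq:gcv}\\
h_d\simeq m_d(1-q_d),\qquad
q_d\simeq\lambda\mu_1^2\psi_1\psi_2\,m_d\hh_d,\label{eq:first}
\end{gather}
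where the last relation uses $\E_x[zx^\top]=\mu_{1,d}\Theta/d$.

In the same way, $1=\E[s\cdot s^{-1}]\simeq m_d\,\E s$. Lemma \ref{lem:moments}
and the bound $|\tr(\tG\Delta)|\le\sqrt N\|\Delta\|_F/\lambda$ give
\[
\E s\simeq\lambda+\lambda\psi_1(\mu_1^2\hh_d+\mu_\star^2\tm_d).
\]
Multiplying by $\psi_2m_d$ and using \eqref{eq:first}, we obtain
\begin{equation}\label{eq:second}
\psi_2\simeq\lambda\psi_2m_d+q_d+w_d,\qquad\text{where}\quad
w_d=\lambda\mu_\star^2\psi_1\psi_2\,m_d\tm_d .
\end{equation}

\subsection{Exchanging samples and neurons: proof of Lemma \ref{lem:one}}
\label{sec:swap}

Relations \eqref{eq:first} and \eqref{eq:second} concern only $X$ and $\Theta$,
which satisfy the same assumptions. They therefore remain true when the two are
exchanged. This swaps $(\psi_2,m_d,h_d)$ with $(\psi_1,\tm_d,\hh_d)$ and fixes
$q_d$ and $w_d$. In particular $\hh_d\simeq\tm_d(1-q_d)$, and we get the closed
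system
\begin{equation}\label{eq:system}
q_d\simeq\xi^2w_d(1-q_d),\qquad
\lambda\psi_1\tm_d\simeq\psi_1-w_d-q_d,\qquad
\lambda\psi_2m_d\simeq\psi_2-w_d-q_d .
\end{equation}

\paragraph{Limits of the traces}
The sequence $(w_d,q_d,m_d,\tm_d)$ is bounded. Let $(w,q,m,\tm)$ be a limit
point, so that $w,m,\tm\ge0$. By \eqref{eq:system}, $q$ is given by
\eqref{eq:param}, $\lambda\psi_1\tm=b_1$ and $\lambda\psi_2m=b_2$. The definition
of $w_d$ then gives $\lambda w=\mu_\star^2b_1b_2$. This excludes $w=0$, where
$b_1b_2=\psi_1\psi_2$. So $w$ solves \eqref{eq:fixed}.

As a function of $w$, the sum $w+q$ increases strictly from $0$ to $\infty$. Let
$w_\star$ be the point where it equals $\psi$. Then $b_1,b_2>0$ exactly when
$w<w_\star$. Writing a dot for $w\,\partial_w$, we have $\dot q=q(1-q)$ and
$\dot b_k=-(w+q-q^2)$. So the function $\lambda(w)=\mu_\star^2b_1b_2/w$ satisfies
\begin{equation}\label{eq:lamdot}
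\dot\lambda=-\mu_\star^2\,\ccD/w<0\qquad\text{on }(0,w_\star),
\end{equation}
and decreases there from $\infty$ to $0$. Hence \eqref{eq:fixed} has a unique
solution, which is smooth in $\lambda$ and tends to $w_\star$ as
$\lambda\downarrow0$. The limit point is therefore unique, and
\begin{equation}\label{eq:mh}
q_d\to q,\qquad
m_d\to m=\frac{b_2}{\lambda\psi_2}=\frac w{\mu_\star^2\psi_2b_1}>0,\qquad
h_d\to h=(1-q)m .
\end{equation}

\paragraph{Limits of the bias and variance}
The functions $m_d$ and $h_d$ are convex in $\lambda$, being nonnegative mixtures
of the functions $1/(\rho+\lambda)$ with $\rho\ge0$. Their derivatives lie
between their left and right difference quotients, and their limits are
differentiable. Hence $m_d'\to m'$ and $h_d'\to h'$. By \eqref{eq:gcv},
\[
1+V_d\to(1/m)',\qquad B_d\to-h'/m^2=(1-q)(1/m)'+q'/m .
\]
From \eqref{eq:mh},
\[
w\,\partial_w(1/m)=-\frac{\mu_\star^2\psi_2}w\,(\psi_1-q^2),\qquad
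\frac{\dot q}m=\frac{\mu_\star^2\psi_2}w\,b_1q(1-q).
\]
Dividing by \eqref{eq:lamdot} gives $(1/m)'=\psi_2(\psi_1-q^2)/\ccD$ and
$q'/m=-\psi_2b_1q(1-q)/\ccD$. Since $\psi_1-q^2-qb_1=\psi_1(1-q)+wq$, this proves
\eqref{eq:one}. \qed

\subsection{The ridgeless limit}\label{sec:final}

As $\lambda\downarrow0$ we have $w\to w_\star$, so we now evaluate
\eqref{eq:param} at $w=w_\star$. The equation $w+q=\psi$ reads
\[
\xi^2w^2-(\psi\xi^2-\xi^2-1)w-\psi=0,
\]
whose positive root is $-\chi$. Thus $w=-\chi$ and $q=\chi+\psi$. One of
$b_1,b_2$ vanishes, so $\ccD=|\psi_1-\psi_2|(\psi-q^2)$. As $q^2<q<\psi$, this is
positive exactly when $\psi_1\ne\psi_2$.

It remains to recognize the polynomials of Definition \ref{def:const}. With
$\omega=\xi^2w$, collecting terms gives
\begin{align*}
\ccE_0^\star&=(w^2-\psi_1\psi_2)(1+\omega)^3
+\{2w\omega+(\psi_1+\psi_2)\omega^2\}(1+\omega)+\omega^2(1-\omega),\\
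\ccE_1^\star&=-\psi_2(1+\omega)(\psi_1+w\omega),\\
\ccE_0^\star+\ccE_2^\star&=-\psi_1\psi_2(1+\omega)^3+\psi_2\omega^2(1+\omega).
\end{align*}
Since $q=\omega/(1+\omega)$ and $1-q=1/(1+\omega)$, it follows that
\begin{align*}
-(1-q)^3\ccE_0^\star&=\psi_1\psi_2-(w+q)^2-(b_1+b_2)q^2=\ccD,\\
-(1-q)^3\ccE_1^\star&=\psi_2(1-q)\{\psi_1(1-q)+wq\},\\
-(1-q)^3(\ccE_0^\star+\ccE_2^\star)&=\psi_2(\psi_1-q^2).
\end{align*}
Comparing with \eqref{eq:one}, we find $\Lim B_d=\ccB^\star$,
$\Lim V_d=\ccV^\star$ and $\Lim(B_d-1+2q_d)=\Psi_2^\star$. Finally, $p_1\to\pi$
and $p_2\to\pi^2$ by bounded convergence. So \eqref{eq:reduce} gives the limits
$\ccM_1^\star$ and $\ccM_2^\star$, and \eqref{eq:decomp} gives the limiting risk.
This proves Theorem \ref{thm:main}. \qed

\section{Uniform distribution on the sphere}\label{app:sphere}

The following standard facts concern the uniform probability measure on the
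sphere of radius $\sqrt d$ in $\R^d$, $d\ge3$.
\begin{enumerate}[label=(S\arabic*)]
\item For fixed $\theta$ on the sphere, $\theta^\top x/\sqrt d$ has the law of a
coordinate $u$ of $x$, with density proportional to $(1-u^2/d)^{(d-3)/2}$ on
$|u|<\sqrt d$. It has variance one and converges in law to $N(0,1)$. Its even
moments are at most the Gaussian ones, so $\E e^{tu}\le e^{t^2/2}$.
\item If $X$ has $n$ independent uniform rows, then
$\mathbb P\{\|X\|>C(\sqrt n+\sqrt d+t)\}\le2e^{-t^2}$ for all $t\ge0$ and an
absolute constant $C$ \cite[Theorems 3.4.6 and 4.6.1]{V}.
\item (Poincar\'e inequality.) A Lipschitz function $F$ of finitely many
independent uniform points satisfies $\Var F\le2\,\E\|\nabla F\|^2$. The sharp
constant on one sphere is $d/(d-1)$, and it is preserved under products
\cite[Chapter 4]{BGL}. The tangential gradient may be replaced by the Euclidean
gradient of an extension.
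\item (Funk--Hecke theorem.) The space $L^2$ is the orthogonal sum of the spaces
of spherical harmonics of degree $k\ge0$. An integral operator whose kernel is a
continuous function of $\theta^\top x$ acts as a scalar on each. Degrees $0$ and
$1$ span the affine functions, and each space with $k\ge2$ has dimension at least
$d(d-1)/2$ \cite[Chapter 1]{DX}.
\end{enumerate}

\section{The minimum norm solution: proof of Proposition \ref{prop:interp}}
\label{app:interp}

\subsection{Infinite expected variance for ReLU}

Condition on $\theta_1$ and $x_1$ with $0<u_{11}<\epsilon$, where $\epsilon$ is
small. Choose coordinates in which $\theta_1=\sqrt d\,e_1$ and $x_1$ is close to
$\sqrt d\,e_2$. With a probability $p>0$ that does not depend on
$(\theta_1,x_1)$, all other training covariates lie in a small cap around
$-\sqrt d\,e_1$ and all other weights lie in a small cap around
$\sqrt{d/2}\,(e_1-e_2)$. Then $Z_{11}$ is the only nonzero entry of $Z$, so
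$\E_x\|\ell(0)\|^2=\E_xz_1^2/Z_{11}^2=1/(2u_{11}^2)$. By (S1),
\[
\E\|\ell(0)\|^2\ge\tfrac p2\,\E[u^{-2}\one\{0<u<\epsilon\}]=\infty .
\]
This proves (a).

\subsection{Exchanging the limits outside a rare event}

Here constants do not depend on $\lambda$. Let $A=A(X,\Theta)$ be any matrix with
$N$ columns. Writing $\nu=\bar z+(\nu-\bar z)$ in \eqref{eq:moments} gives
\begin{equation}\label{eq:quad}
\E_x\|Az\|^2\le\frac2n\|AZ^\top\|^2+\frac Md\|A\|_F^2,
\end{equation}
where
$M=2d\|\bar z-\nu\|^2+\mu_{1,d}^2\|\Theta\|^2/d+\mu_{\star,d}^2+\|\Delta\|_F$.
Each coordinate of $\sqrt d(\bar z-\nu)$ is an average of $n$ centered i.i.d.\
variables and has fourth moment $O(n^{-2})$. Hence $\E M^2\le C$.

\paragraph{Small singular values}
Let $\eta_\lambda=d^{-1}\sum_\rho\{\rho^{-1}-(\rho+\lambda)^{-1}\}$, where $\rho$
runs over the $\min(n,N)$ squared singular values of $Z$. We claim that there are
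rotation invariant events $\Omega_d$, of probability tending to one, such that
\begin{equation}\label{eq:eta}
\eta_\lambda\le C\ \text{ on }\Omega_d,\qquad
\lim_{\lambda\downarrow0}\limsup_{d\to\infty}\E[\eta_\lambda\one_{\Omega_d}]=0 .
\end{equation}
By transposing $Z$ and shifting $n$ by one, it suffices to prove this for $Z_+$
when $\psi_2<\psi_1$.

Let $t_i$ be the squared distance from row $i$ of $Z_+$ to the span of the other
rows. Thus $t_0=\|Pz\|^2$, where $P$ projects onto $\ker Z$. Put
$c=\mu_\star^2(\psi_1-\psi_2)/3$. The event $\|\Delta\|_F\le d^{1/4}$ depends
only on $\Theta$ and has probability tending to one. On it, for large $d$,
\eqref{eq:moments} gives
\[
\E_xt_0\ge d^{-1}\{\mu_{\star,d}^2(N-n)-\sqrt N\,d^{1/4}\}\ge2c .
\]
Applying (S3) to a centered function $F$ and to $F^2$ gives
$\E F^4\le8\E[F^2\|\nabla F\|^2]+4\E\|\nabla F\|^4$, and hence
$\E F^4\le72\,\E\|\nabla F\|^4$. With $L$ as in Lemma \ref{lem:conc}, we have
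$\|\nabla_xt_0\|\le2L\|z\|\|\Theta\|/d$ and
$\E L^8\le(\E L^{32})^{1/4}=O(d^{1/2})$. So $\E(t_0-\E_xt_0)^4=O(d^{-7/4})$. By
Markov's inequality and a union bound over the rows,
$\Omega_d=\{\min_it_i\ge c\}$ has probability tending to one.

On $\Omega_d$, the diagonal entries of $(Z_+Z_+^\top)^{-1}$ are $1/t_i$, as in
the negative second moment identity of \cite{TV}. Thus $\eta_\lambda\le C$ there.
Next, $s-t_0=\lambda+\|Az\|^2$ for $A=(\lambda\tG-P)^{1/2}$, and this matrix
satisfies $\|AZ^\top\|^2\le\lambda$ and $\|A\|_F^2\le\lambda\tr G\le n$. By
exchangeability, \eqref{eq:quad} and Cauchy--Schwarz,
\[
\E[\eta_\lambda\one_{\Omega_d}]
=\frac{n+1}d\,\E\Big[\Big(\frac1{t_0}-\frac1s\Big)\one_{\Omega_d}\Big]
\le C\,\E[s-t_0]\le C\{\lambda+(\lambda m_d)^{1/2}\}.
\]
By \eqref{eq:mh}, $\lambda m_d\to b_2/\psi_2$, which vanishes as
$\lambda\downarrow0$ because $\psi=\psi_2$. This proves \eqref{eq:eta}.

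\paragraph{Comparison with ridge regression}
Return to $Z$, with either ordering of $\psi_1$ and $\psi_2$. By (S2), we may
intersect $\Omega_d$ with the event $\|X\|\le C\sqrt d$. We have
$\ell(0)-\ell(\lambda)=Az$ for $A=Z(Z^\top Z)^\dagger-Z\tG$. On $\Omega_d$, the
squared singular values of $A$ are $\lambda^2/\{\rho(\rho+\lambda)^2\}$, so
$\|A\|_F^2\le d\eta_\lambda$. Also $\|AZ^\top\|\le1$. By \eqref{eq:quad},
\[
\E\big[\|\ell(0)-\ell(\lambda)\|^2\one_{\Omega_d}\big]
\le2/n+C\big(\E[\eta_\lambda\one_{\Omega_d}]\big)^{1/2},
\]
which by \eqref{eq:eta} vanishes as $d\to\infty$ and then $\lambda\downarrow0$.
The same is therefore true of the $L^2(\Omega_d)$ changes in
$(X^\top\ell-x)/\sqrt d$ and $X_1^\top\ell/\sqrt d$. The four terms are constant
multiples of inner products formed from these two vectors and $\ell$. For fixed
$\lambda>0$, all three vectors have bounded fourth moments, so inserting
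$\one_{\Omega_d}$ changes the four means by $o(1)$. Their limits at $\lambda=0$
now follow from Theorem \ref{thm:main} and Cauchy--Schwarz. Since $\Omega_d$ is
rotation invariant, the proof of \eqref{eq:decomp} applies with the indicator
inserted, and gives the limit of the risk. This proves (b). \qed

\end{document}
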